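\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\slt}{\mathrm{sl}}

\begin{document}

\title{Finitary Isomorphism Problem for Uniform Gibbs Mixtures: Cross Information Spectrum Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finitary isomorphism problem is solved for mixtures of finite alphabet Gibbs processes whose components obey a common positivity bound and a common bound on the decay of memory. The mixing measure is arbitrary: it may be continuous, and its support may be infinite dimensional. The complete invariant is a matrix-valued extension of the information spectrum. The classification follows from a universal coding theorem, which states that a single finitary isomorphism carries one such family of Gibbs processes onto another if and only if the correspondence preserves entropy rates and divergence rates. For instance, a single stationary code reverses time for every process in such a family. It is also shown that the invariant is not complete without the common bound on memory.
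\end{abstract}

\section{Introduction}

Ornstein proved that i.i.d. processes of equal entropy are isomorphic \cite{Orn}. Keane and Smorodinsky showed that the isomorphism can be made finitary, so that each output letter is found after reading finitely many input letters, and they extended this to mixing Markov chains \cite{KS1,KS2}. Recent work on finitary codes has treated countable alphabets \cite{MS}, general groups \cite{Sew}, and moments of the coding length \cite{Gab}. These results concern a source whose law is ergodic and known.

Isomorphisms of non-ergodic processes were studied by Kieffer and Rahe \cite{KR} and by \v{S}ujan \cite{Suj}, who also considered how finitary codes decompose over ergodic components. Watanabe and Han \cite{WH} proved that the information spectrum is an isomorphism invariant, and that it is complete for countable mixtures of B-processes with distinct entropies. Their isomorphism first identifies the ergodic component and then applies a code designed for it. They asked for constructions that depend less on this use of ergodicity.

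For finitary codes, such a construction is a necessity. If the components have full support, no finite word rules out any of them, so the same local rules must be exactly correct for all components. A finitary homomorphism that serves many sources was constructed by Harvey, Holroyd, Peres, and Romik \cite{HHPR}. It maps i.i.d. sources to one fixed i.i.d. target of smaller entropy, and so discards the information about the source. An isomorphism has to preserve all of it.

In this paper, we determine when this is possible for families of Gibbs processes with common bounds on positivity and memory, which we call uniformly Gibbs. The only obstructions are the entropy rates and the pairwise divergence rates. The family need not be countable or finitely parametrized; it may contain, for example, every chain of infinite order whose log-transition function has H\"older norm below a given bound. Consequently, arbitrary mixtures of such families are classified by the joint law of the cross entropies among independently drawn components. We call this law the cross information spectrum. The statement for infinite families does not follow formally from the one for finite families: we exhibit two countable families, not uniformly Gibbs, for which all corresponding finite mixtures are finitarily isomorphic while the full mixtures are not.

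The code is built in stages, each of which commits to most of the output letters. Under components close to the one suggested by the data, we leave a small fraction of the output open and use it to correct the law exactly. Under distant components the data are a large deviation, and the divergence condition guarantees room for the output. Alternating between the two directions follows \cite{KS1}, and working with couplings in place of codes is in the spirit of \cite{BKS}. Committing to a minorant of an unknown law is familiar from Bernoulli factories \cite{KO}, and our derandomization is a channel resolvability argument \cite{HV}. The connection between finitary codes and divergence goes back to Marton and Shields \cite{MaS}.

Section \ref{sec:pre} introduces the class of processes, and Section \ref{sec:main} states the results. Section \ref{sec:nec} proves necessity and derives the classification from the universal coding theorem. The codes are constructed in Section \ref{sec:suf}. Section \ref{sec:ex} gives the counterexample, and Section \ref{sec:dis} discusses what remains open.

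\section{Preliminaries} \label{sec:pre}

The alphabets $\cX$ and $\cY$ are finite, and each contains two letters named $0$ and $1$. The shift is denoted by $S$, and logarithms are natural. For a stationary measure $\mu$ on $\cX^\ZZ$ and a word $a$, we write $\mu(a)$ for the probability of the corresponding cylinder. Measures carry the weak topology. The notation $A=e^{\pm t}B$ means $e^{-t}B\le A\le e^tB$, pointwise if $A$ and $B$ are functions or measures, and $A=(1\pm t)B$ is understood similarly. A sequence indexed by $n$ is \emph{exponentially small} if it is eventually below $e^{-an}$ for some $a>0$.

\begin{definition}
A \emph{finitary code} $\phi$ is given by disjoint open sets $O_y\subset\cX^\ZZ$, $y\in\cY$, through $\phi(\bm{x})_i=y$ when $S^i\bm{x}\in O_y$. It is a \emph{finitary homomorphism} from $\mu$ to $\nu$ if $\mu(\bigcup_yO_y)=1$ and $\phi_*\mu=\nu$. If $\psi$ is a finitary homomorphism from $\nu$ to $\mu$ and the two maps are almost surely inverse to each other, then $(\phi,\psi)$ is a \emph{finitary isomorphism}.
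\end{definition}

\begin{definition}
A family of stationary measures on $\cX^\ZZ$ is \emph{uniformly Gibbs} if the probabilities of single letters are bounded away from zero over the family, and there is a real sequence $\omega(n)\downarrow0$, $n\ge0$, such that
\begin{align} \label{eq:gibbs}
\mu(abc)\mu(b)=e^{\pm\omega(|b|)}\mu(ab)\mu(bc)
\end{align}
for every member $\mu$ and all words $a,b,c$, possibly empty. A measure $\mu$ is \emph{Gibbs} if $\{\mu\}$ is uniformly Gibbs.
\end{definition}

Condition \eqref{eq:gibbs} is a form of the condition of Walters \cite{Wal}. For the main example, fix a summable sequence $(v_n)_{n\ge0}$. Consider all stationary chains whose transition probabilities are at least a fixed positive constant, and change by a factor of at most $e^{v_n}$ when the past is altered beyond its last $n$ letters. This family satisfies \eqref{eq:gibbs} with $\omega(n)=\sum_{j\ge n}v_j$. In particular, Markov chains of bounded order with transition probabilities bounded below form a uniformly Gibbs family.

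Define the cross entropy rate, the entropy rate, and the divergence rate by
\begin{align*}
H(\mu,\mu'):=\lim_{n\to\infty}\frac1n\sum_{x\in\cX^n}\mu(x)\log\frac1{\mu'(x)},\qquad
H(\mu):=H(\mu,\mu),\qquad D(\mu\|\mu'):=H(\mu,\mu')-H(\mu).
\end{align*}

\begin{lemma} \label{lem:basic}
The closure of a uniformly Gibbs family is uniformly Gibbs, and its members are ergodic. On such a family, the following hold.
\begin{enumerate}
\item[(i)] $H(\mu,\mu')$ exists and is jointly continuous. Under $\mu$, the quantity $-\frac1n\log\mu'(X^n)$ converges to it almost surely, and deviations of any fixed size have exponentially small probability.
\item[(ii)] If $\mu\ne\mu'$ and $0<t<1$, then
\begin{align*}
0\ge\lim_{n\to\infty}\frac1n\log\sum_{x\in\cX^n}\mu(x)^{1-t}\mu'(x)^t>-tD(\mu\|\mu').
\end{align*}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The defining inequalities pass to limits. Let $C=e^{2\omega(0)}$. By \eqref{eq:gibbs} with empty $b$, the probability that $j$ events on disjoint intervals all occur is within a factor $C^j$ of the product of their probabilities. The lower bound gives ergodicity. By the upper bound, for $m$ such events, each of probability at most $p\le1/C$,
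\begin{align} \label{eq:sparse}
\mu(\text{at least $\eta m$ of the events occur})\le2^m(Cp)^{\eta m}.
\end{align}
The function $\log\mu'$ is additive under concatenation up to an error $\omega(0)$. Hence the limit defining $H(\mu,\mu')$ exists uniformly, and the subadditive ergodic theorem gives almost sure convergence. For the exponential bound, cut $X^n$ into long blocks of fixed length and apply \eqref{eq:sparse} to the events that a block is atypical.

For (ii), we use a theorem of Bowen \cite{Bow}: a continuous potential on a full shift whose $n$th ergodic sums have uniformly bounded oscillation on $n$-cylinders has a unique equilibrium state, and the probability of an $n$-cylinder under it is within a constant factor of $\exp(\text{ergodic sum}-n\cdot\text{pressure})$. By \eqref{eq:gibbs}, $g(\bm{x})=\lim_n\mu(x_0|x_{-n}^{-1})$ is positive and continuous, and $\prod_{i=1}^ng(S^i\bm{x})=e^{\pm\omega(0)}\mu(x^n)$. Define $g'$ likewise. The limit in (ii) is the pressure of $(1-t)\log g+t\log g'$. It is at most $0$ by the H\"older inequality, and at least $-tD(\mu\|\mu')$ by the variational principle. If the latter bound is attained, then $\mu$ is the equilibrium state, so $\mu(x^n)$ is within a constant factor of $e^{nD(\mu\|\mu')}\mu'(x^n)$. This forces $D(\mu\|\mu')=0$, and then $\mu=\mu'$ by ergodicity.
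\end{IEEEproof}

\section{Classification by Cross Information Spectrum} \label{sec:main}

A stationary process $\bm{X}$ with ergodic decomposition $\int\mu\,dw(\mu)$ is a \emph{Gibbs mixture} if $w$-almost every $\mu$ is Gibbs. It is a \emph{uniform Gibbs mixture} if $w$ is concentrated on a uniformly Gibbs family.

\begin{definition}
Let $\bm{X}^{(1)},\bm{X}^{(2)},\ldots$ be independent copies of a Gibbs mixture $\bm{X}$. The \emph{cross information spectrum} of $\bm{X}$ is the law of the array
\begin{align*}
I_{ij}:=\lim_{n\to\infty}\frac1n\log\frac1{P_{X_1^n|X_{-\infty}^0}\big(X^{(i)}_1,\ldots,X^{(i)}_n\,\big|\,\ldots,X^{(j)}_{-1},X^{(j)}_0\big)},\qquad i,j\ge1.
\end{align*}
\end{definition}

Thus $I_{ij}$ is the code length per letter of one copy under the predictor trained on the past of another. The past of $\bm{X}^{(j)}$ determines its component $\mu^{(j)}$, so \eqref{eq:gibbs} and Lemma \ref{lem:basic} give
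\begin{align} \label{eq:array}
I_{ij}=H(\mu^{(i)},\mu^{(j)})\quad\text{almost surely.}
\end{align}
By \cite[Theorem 1]{WH}, the distribution function of $I_{11}$ is the information spectrum.

\begin{theorem}[Classification] \label{thm:class}
Two uniform Gibbs mixtures are finitarily isomorphic if and only if they have the same cross information spectrum.
\end{theorem}

The off-diagonal entries are needed. The equal mixture of the binary i.i.d. processes with biases $1/3$ and $1/4$ is isomorphic to that with biases $1/3$ and $3/4$ by \cite[Proposition 3]{WH}. Their cross entropies differ, so no isomorphism between them is finitary.

Theorem \ref{thm:class} rests on two universal coding theorems. In both, $\Theta$ is an arbitrary set of pairs $\theta=(\mu,\nu)$ whose first coordinates form a uniformly Gibbs family on $\cX^\ZZ$ and whose second coordinates form a uniformly Gibbs family on $\cY^\ZZ$.

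\begin{theorem}[Universal finitary homomorphism] \label{thm:hom}
There is one finitary code that is a finitary homomorphism from $\mu$ to $\nu$ for every $(\mu,\nu)\in\Theta$ if and only if
\begin{align} \label{eq:dom}
H(\mu)\ge H(\nu)\quad\text{and}\quad D(\mu\|\mu')\ge D(\nu\|\nu')\qquad\text{for all }(\mu,\nu),(\mu',\nu')\in\Theta.
\end{align}
\end{theorem}

\begin{theorem}[Universal finitary isomorphism] \label{thm:iso}
There is one pair of finitary codes that is a finitary isomorphism between $\mu$ and $\nu$ for every $(\mu,\nu)\in\Theta$ if and only if
\begin{align} \label{eq:equal}
H(\mu,\mu')=H(\nu,\nu')\qquad\text{for all }(\mu,\nu),(\mu',\nu')\in\Theta.
\end{align}
\end{theorem}

Condition \eqref{eq:equal} has natural solutions on infinite dimensional families. Let $\mu^{\rm rev}$ be the law of $\{X_{-n}\}$ under $\mu$. Let $\mu^{\rm int}$ be the law of the process whose even and odd coordinates are two independent copies of $\mu$. Both operations preserve cross entropy rates and take uniformly Gibbs families to uniformly Gibbs families, which gives the following.

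\begin{corollary}
For every uniformly Gibbs family, there is a single finitary isomorphism that takes each member $\mu$ to $\mu^{\rm rev}$, and a single one that takes each $\mu$ to $\mu^{\rm int}$. In particular, every uniform Gibbs mixture is finitarily isomorphic to its time reversal.
\end{corollary}

\section{Proofs of Necessity and of Theorem \ref{thm:class}} \label{sec:nec}

\subsection{Necessity in Theorems \ref{thm:hom} and \ref{thm:iso}}

The entropy inequality in \eqref{eq:dom} is the Kolmogorov--Sinai theorem. For the divergence inequality, fix $0<\varepsilon<1/2$ and let
\begin{align*}
T=\big\{y\in\cY^n:\nu'(y)\le e^{-n(D(\nu\|\nu')-\varepsilon)}\nu(y)\big\}.
\end{align*}
A word $x\in\cX^n$ determines the $i$th output letter if its cylinder lies in some $S^{-i}O_y$. Let $E$ be the set of $x\in\cX^n$ such that $x$ determines at least $(1-\varepsilon)n$ of the output letters in $[1,n]$, these letters agree with a word of $T$, and $\mu'(x)\ge e^{-n(D(\mu\|\mu')+\varepsilon)}\mu(x)$. By the ergodic theorem and Lemma \ref{lem:basic}, $\mu(E)\to1$.

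The determined letters are also correct under $\mu'$. Hence $\mu'(E)$ is at most the $\nu'$-probability of the Hamming neighborhood of $T$ of radius $\varepsilon n$. By \eqref{eq:gibbs}, each letter has conditional $\nu'$-probability at least some $\kappa>0$ given the other letters. With $h_b$ the binary entropy function, we get for large $n$
\begin{align*}
\tfrac12e^{-n(D(\mu\|\mu')+\varepsilon)}\le\mu'(E)\le e^{nh_b(\varepsilon)}\kappa^{-\varepsilon n}e^{-n(D(\nu\|\nu')-\varepsilon)}.
\end{align*}
Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves \eqref{eq:dom}. For an isomorphism, \eqref{eq:dom} holds in both directions, which is \eqref{eq:equal}. \hfill\IEEEQED

\subsection{Theorem \ref{thm:class} from Theorem \ref{thm:iso}}

Let $w$ and $v$ be the two mixing measures. A finitary isomorphism $(\phi,\psi)$ between the mixtures is a finitary isomorphism between $\mu$ and $\phi_*\mu$ for $w$-almost every $\mu$. The measures $\phi_*\mu$ are ergodic, so their law is $v$ by uniqueness of the ergodic decomposition. By \eqref{eq:equal} and \eqref{eq:array}, the spectra agree. This direction does not use uniformity.

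For the converse, we recover a coupling from the law of an array, an idea used in \cite{Ver}. If the spectra agree, we can couple an i.i.d. sequence $(\mu^{(i)})$ of law $w$ with an i.i.d. sequence $(\nu^{(i)})$ of law $v$ so that $H(\mu^{(i)},\mu^{(j)})=H(\nu^{(i)},\nu^{(j)})$ for all $i,j$. Fix a realization in which the two empirical distributions converge to $w$ and $v$, and let $\Theta$ be the closure of $\{(\mu^{(i)},\nu^{(i)})\}_{i\ge1}$. By continuity, \eqref{eq:equal} holds. Any limit point of the empirical distributions of the pairs is a coupling of $w$ and $v$ supported on $\Theta$. Integrating over this coupling shows that the codes of Theorem \ref{thm:iso} form a finitary isomorphism between the mixtures. \hfill\IEEEQED

\section{Proof of Sufficiency in Theorems \ref{thm:hom} and \ref{thm:iso}} \label{sec:suf}

By Lemma \ref{lem:basic}, we may assume that $\Theta$ is compact. We first reduce both theorems to an inductive step, Proposition \ref{prop:step}. To prove it, we construct a randomized block code that works near one pair $\hth$, and check that its typical part does no harm under the remaining pairs. We then merge finitely many such codes into a deterministic one and place it between markers.

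\subsection{Flat Perturbations}

Whenever we look beyond the ends of a finite word, we extend it by zeros. For $x\in\cX^n$, let
\begin{align*}
\mu_n(x):=\lim_{m\to\infty}\frac{\mu(0^mx0^m)}{\sum_{x'\in\cX^n}\mu(0^mx'0^m)},
\end{align*}
and define $\nu_n$ likewise. If $|b|,|b'|\ge k$, two applications of \eqref{eq:gibbs} give
\begin{align*}
\mu(abxb'c)=e^{\pm2\omega(k)}\mu(bxb')\frac{\mu(ab)\mu(b'c)}{\mu(b)\mu(b')}.
\end{align*}
Thus the limit exists. After multiplying $\omega$ by a constant, we have the following for both families.
\begin{enumerate}
\item[(G1)] $\mu_n(x)=e^{\pm\omega(0)}\mu(x)$.
\item[(G2)] Under $\mu_n$ or $\mu$, condition on the letters outside an interval $I$. If $I$ has $k$ zeros on each side, then the word on $I$ has law $e^{\pm\omega(k)}\mu_{|I|}$.
\item[(G3)] If $x,x'$ differ only at $i$, then $\mu_n(x')/\mu_n(x)=e^{\pm\omega(k)}\mu({x'}_{i-k}^{i+k})/\mu(x_{i-k}^{i+k})$.
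\end{enumerate}

A positive function of words of length $n$ is \emph{$\tau$-flat} if changing one letter changes its logarithm by at most $\tau$. Two measures are \emph{$\tau$-close} if their ratio is $\tau$-flat. Sums of $\tau$-flat functions are $\tau$-flat, and flatness constants add under products. The ratio of two $\tau$-close probability measures is $e^{\pm\tau n}$.

Fix $\kappa>0$ such that each letter has conditional probability at least $\kappa$ given all other letters. We require this under every $\mu$ and $\nu$, and under every probability measure that is $2$-close to some $\mu_n$ or $\nu_n$. These conditional probabilities are then also at most $1-\kappa$.

Let $d(\theta,\theta')$ be the least $\tau$ such that, for all $n$, $\mu_n$ is $\tau$-close to $\mu'_n$ and $\nu_n$ is $\tau$-close to $\nu'_n$. It satisfies the triangle inequality, and by (G3) it is bounded and continuous on $\Theta\times\Theta$.

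A \emph{search} examines distinct intervals of length $J$, one at a time, and receives a random answer, yes or no, for each. The next interval and the decision to stop are determined by the previous answers. The finite list of answers is the \emph{record}. The next lemma couples a search with a random word so that each yes is accompanied by zeros.

\begin{lemma} \label{lem:search}
Consider a search in which the conditional probability of a yes, given the previous answers, is at most $\varepsilon$. Let each interval $I$ have a designated subset $I^\circ$ of at most $p$ positions, and suppose that $2J\varepsilon\kappa^{-p}\le1$. Let $\beta$ be a probability measure that is $1$-close to $\nu_n$. Then the record can be coupled with $Y\sim\beta$ so that the law of $Y$ given the record is proportional to
\begin{align} \label{eq:search}
\beta(y)\prod_{I:\,\rm yes}\mathbf{1}[y_{I^\circ}=0]\prod_{I:\,\rm no}\big(1-\pi_I\mathbf{1}[y_{I^\circ}=0]\big),
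\end{align}
where the numbers $\pi_I\in[0,\varepsilon\kappa^{-p}]$ depend on the record. The last product is $2J\varepsilon\kappa^{-p}$-flat.
\end{lemma}
\begin{IEEEproof}
The flatness claim holds because each position lies in at most $J$ intervals. Draw $Y$ and generate the answers successively. Suppose that \eqref{eq:search} holds for the answers so far, and let $I$ be the next interval. The event $Y_{I^\circ}=0$ has conditional probability at least $\kappa^p$. Let $\pi_I$ be the required probability of a yes divided by this conditional probability. Answer yes with probability $\pi_I$ if $Y_{I^\circ}=0$, and answer no otherwise. The answer has the required law, and \eqref{eq:search} persists.
\end{IEEEproof}

We shall also couple sequences \emph{successively}: at step $j$, we couple the law of $U_j$ given $U_1^{j-1}$ with the law of $V_j$ given $V_1^{j-1}$. Any such choices produce a coupling of the two sequences.

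\subsection{Rules and the Inductive Step}

Fix an integer $q\ge4$ with $\kappa^{1/q}>1-\kappa$. A \emph{forward rule} is a pair $(a,b)$ of words of equal length over $\cX$ and $\cY\cup\{?\}$, respectively. We require that $a$ contain two runs of $q$ ones with a zero between them, and that $b$ contain at least four letters other than $0$ and $?$. A pair of sequences $(\bm{x},\bm{y})$ \emph{obeys} the rule if, wherever $a$ occurs in $\bm{x}$, the sequence $\bm{y}$ agrees with the letters of $b$ other than $?$. \emph{Backward rules} are defined by exchanging the alphabets.

Given a finite set $\cR$ of rules, a pair of words of equal length is \emph{admissible} if its extension by zeros obeys all rules in $\cR$. We call $\cR$ \emph{feasible with margin} $\tau\in(0,1]$ if the following holds for every $(\mu,\nu)\in\Theta$ and every $n$: any two probability measures that are $\tau$-close to $\mu_n$ and $\nu_n$, respectively, have a coupling on admissible pairs. The empty set is feasible.

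\begin{proposition} \label{prop:step}
Assume \eqref{eq:dom}. Let $\cR$ be feasible and $0<\delta<1/11$. Then we can add finitely many forward rules so that the resulting set is feasible and, for every $(\mu,\nu)\in\Theta$, a forward rule specifies $y_0$ with $\mu$-probability at least $1-11\delta$.
\end{proposition}

Let us deduce the theorems. Apply the proposition repeatedly with $\delta\to0$. Under \eqref{eq:equal}, alternate it with its counterpart for backward rules. This gives feasible sets $\cR_1\subset\cR_2\subset\cdots$.

Fix $(\mu,\nu)\in\Theta$. Take an $\cR_n$-admissible coupling of $\mu_n$ and $\nu_n$, place the origin uniformly in $[1,n]$, and pass to a weak limit point. The limit obeys every rule almost surely. By (G1) and the ergodic theorem, its marginals are $\mu$ and $\nu$.

Let $O_y$ be the open set of $\bm{x}$ for which a forward rule specifies $y_0=y$. The limit coupling shows that two distinct sets $O_y$ meet in a null set, so they are disjoint, since $\mu$ has full support. Their union has full measure. They define a finitary code $\phi$, independent of $(\mu,\nu)$, with $\bm{Y}=\phi(\bm{X})$ almost surely under the coupling. Under \eqref{eq:equal}, the backward rules likewise give $\psi$ with $\bm{X}=\psi(\bm{Y})$ under the same coupling. This proves Theorems \ref{thm:hom} and \ref{thm:iso}.

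It remains to prove Proposition \ref{prop:step}. Fix $\cR$, its margin $\tau$, and $\delta$.

For $k\ge2$, a position $i$ is a \emph{$k$-slot} of $x$ if $x_{i-k-1}^{i+k+1}=0^k1a10^k$ for some $a\in\cX$. We call this interval the \emph{window} of the slot. Distinct slots are at distance at least $k+3$, so changing the letter in a slot does not change the set of slots. The \emph{$k$-class} of $x$ consists of the words obtained by changing letters in its $k$-slots. If $k$ is at least the length of every rule in $\cR$, we have two properties.
\begin{enumerate}
\item[(R1)] Admissible pairs, concatenated with at least $k$ common zeros between consecutive ones, form an admissible pair.
\item[(R2)] Admissibility of $(x,y)$ depends on $x$ only through its $k$-class.
\end{enumerate}
For (R1), a placement of a rule meets at most one constituent. For (R2), a placement covering a slot sees at most three nonzero letters of $x$. Whatever the letter in the slot, no forward rule is triggered there, and a backward rule triggered there is violated.

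\subsection{A Channel for Nearby Components}

Fix $\hth=(\hmu,\hnu)\in\Theta$ and put $h=H(\hmu)$. Choose $k\ge2$ at least the length of every rule, then $\varepsilon>0$, and then $N'\ge k$, so that
\begin{align*}
\omega(k)\le\delta\tau/100,\qquad4k\varepsilon\kappa^{-k}\le\tau/10,\qquad(1-\varepsilon\kappa^k)^{N'-k}\le\delta.
\end{align*}
For each $n$, fix an admissible coupling $\lambda_n$ of $\hmu_n$ and $\hnu_n$. Given $N>2N'$, we define a channel $K(z|x)$ on $\cX^L$ in two steps.

First, divide $[1,L]$ into \emph{cells} of length $N$ and a shorter remainder. In each cell, examine the intervals of length $k$ within the first $N'$ positions, from left to right, until a yes is received. Then examine those within the last $N'$ positions, from right to left, until a yes is received. An interval on which $x$ vanishes receives a yes with probability $\varepsilon$, and any other interval receives a no. The intervals with a yes are \emph{cuts}, and they divide the rest of $[1,L]$ into \emph{pieces}. A piece between the two cuts of one cell is \emph{inner}. Since both searches move inward, no examined interval meets an inner piece.

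Second, each inner piece is \emph{announced}, independently, with probability $1-\delta$. For an announced piece of length $n$, draw a word in $\cY^n$ from $\lambda_n$ conditioned on the $k$-class of the input word on that piece. The output $z$ lists the cuts, the drawn words on the announced pieces, and the $k$-classes of the input on the other pieces.

The slots of $x$ are exactly the slots of its pieces, and changing them does not affect the intervals of $k$ zeros. Hence $K(z|x)$ depends only on the $k$-class of $x$. We say that $y\in\cY^L$ \emph{fits} $z$ if it vanishes on the cuts, equals the announced words, and is admissible with the listed classes. By (R1) and (R2),
\begin{align} \label{eq:fit}
K(z|x)>0\text{ and $y$ fits $z$}\quad\Longrightarrow\quad(x,y)\text{ is admissible.}
\end{align}

\begin{lemma} \label{lem:near}
There are $N$, $c>0$, and $0<\tau_1\le c/4$ with the following properties.
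\begin{enumerate}
\item[(i)] For any $L$, let $\alpha,\beta$ be probability measures that are $\tau_1$-close to $\hmu_L,\hnu_L$, and let $P=e^{\pm\tau_1}\alpha K$ be a probability measure. Then $P$ and $\beta$ have a coupling under which $y$ fits $z$.
\item[(ii)] Outside a set of exponentially small $\hmu_LK$-probability, $z$ announces at least $(1-5\delta)L$ letters, at least four of them nonzero, and $(\hmu_LK)(z)\ge e^{-L(h-c)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We prove (i) for any $N$ and any $\tau_1\le\delta\tau/(100N)$. Give $(x,z)$ the law $\alpha(x)K(z|x)P(z)/(\alpha K)(z)$. Under this law, each yes has conditional probability at most $2\varepsilon$. Couple the record with $Y\sim\beta$ by Lemma \ref{lem:search}, with $I^\circ=I$. Given the record, we couple $z$ and $Y$ successively over the pieces. The estimates below hold when the data on all other pieces are given, and therefore also after averaging over some of them.

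Consider a piece of length $n$ that is not inner. By (G2), the law of its input word is $(2\omega(k)+3\tau_1+2k\varepsilon)$-close to $\hmu_n$, where $2k\varepsilon$ accounts for the answers no. The law of its $Y$-word is $(2\omega(k)+\tau_1+4k\varepsilon\kappa^{-k})$-close to $\hnu_n$. Both constants are below $\tau$, so feasibility supplies the coupling.

On an inner piece of length $n\le N$, the answers contribute no factor. We have $2(\omega(k)+N\tau_1+\tau_1)\le\delta\tau/16$. Thus, up to factors $e^{\pm\delta\tau/16}$, the $Y$-word has law $\hnu_n$, the announced words have mass $(1-\delta)\hnu_n$, and the unannounced classes have the mass induced by $\delta\hmu_n$. Match each announced word with the identical $Y$-word. The remaining mass of $Y$ is $(1\pm\tau/7)\delta\hnu_n$. The two remainders have equal total mass, and they are $\tau$-close to $\hmu_n$ and $\hnu_n$ when the mass of each class is spread in proportion to $\hmu_n$. Feasibility couples them. This proves (i).

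For (ii), use (i) to construct $(X,Z,Y)$ such that $X\sim\hmu_L$, $Z$ is the output of $K$, and $Y\sim\hnu_L$ fits $Z$. Each examined interval receives a yes with conditional probability at least $\varepsilon\kappa^k$. Given the earlier answers and announcement decisions, a cell therefore has an announced piece with probability between $1-3\delta$ and $1-\delta$. By the Azuma inequality, the fraction of announced cells lies in $[1-4\delta,1-\delta/2]$, except with exponentially small probability.

Call the central $N_0=N-2N'$ positions of a cell its \emph{middle}. Let $2\gamma>0$ be the $\hmu$-probability of a $k$-slot at the origin, and let $\eta>0$. Let $\mathcal{A}\subset\cX^{N_0}$ consist of the words of $\hmu$-probability at least $e^{-N_0(h+\eta)}$ that contain at least $\gamma N_0$ complete slot windows. Let $\mathcal{B}\subset\cY^{N_0}$ consist of the words other than $0^{N_0}$ of $\hnu$-probability at least $e^{-N_0(h+\eta)}$. Since $H(\hnu)\le h$, both sets have probability tending to one as $N\to\infty$. For large $N$, \eqref{eq:sparse} and (G1) show that, except with exponentially small probability, all but a fraction $\eta$ of the cells have $X$-middle in $\mathcal{A}$ and $Y$-middle in $\mathcal{B}$. Call the other cells exceptional. The claims about announced letters follow once $N'/N$ is small.

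We now count the outputs that can occur on these events. We have $|\mathcal{B}|\le e^{N_0(h+\eta)}$. Erasing the letters in the complete slots of a word in $\mathcal{A}$ multiplies its probability by at least $(1-\kappa)^{-\gamma N_0}$, so there are at most $e^{N_0(h+\eta-\gamma\kappa)}$ erased words. To specify $Z$, it suffices to give the cuts, the status of each cell, and the letters of $X$ and $Y$ outside the middles and in exceptional cells, together with one word for each other cell: a word of $\mathcal{B}$ if the cell is announced, and an erased word if not. The number of possibilities is at most
\begin{align*}
\exp\big(L\big(h-\delta\gamma\kappa/2+O(\eta+N'/N)\big)+O(N)\big),
\end{align*}
with constants depending only on the alphabets. Take $c=\delta\gamma\kappa/8$, $\eta$ small, and $N$ large. The count is then at most $e^{L(h-2c)}$ for large $L$. Among these outputs, those of probability below $e^{-L(h-c)}$ have total probability at most $e^{-cL}$. Finally, decrease $\tau_1$ so that $\tau_1\le c/4$.
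\end{IEEEproof}

\subsection{Distant Components}

Call $\theta$ \emph{near} $\hth$ if $d(\theta,\hth)<\t_1/4$, and \emph{far} otherwise. The next lemma is where the divergence condition enters.

\begin{lemma} \label{lem:far}
There is $b\in(0,\tau_1/4)$ such that, for all large $L$, there are a set $\cG\subset\cX^L$ and a set $\cZ$ of outputs with the following properties.
\begin{enumerate}
\item[(i)] $\hmu_L(\cG^c)\le e^{-4bL}$, and every $z\in\cZ$ is as in Lemma \ref{lem:near}(ii).
\item[(ii)] For $x\in\cG$ and $z\in\cZ$, we have $K(\cZ|x)\ge1-\delta$ and $\hmu_L(x)\le e^{-cL/2}(\hmu_LK)(z)$.
\item[(iii)] For every far $(\mu,\nu)$, there are a number $A>0$ and a channel $V(y|z)$ on $\cZ$, supported on words that fit $z$, such that
\begin{align*}
\mu_L\le A\hmu_L\ \text{ on }\cG,\qquad A\sum_{z\in\cZ}(\hmu_LK)(z)V(y|z)\le e^{-4bL}\nu_L(y)\ \text{ for all }y.
\end{align*}
\end{enumerate}
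\end{lemma}
\begin{IEEEproof}
Choose $t\in(0,1)$ with $t\sup d\le\tau_1$. For a far pair $\theta'=(\mu',\nu')$, put $D=D(\hmu\|\mu')$ and consider the probability measure
\begin{align*}
\beta'=\hnu_L^{1-t}(\nu'_L)^t/\Lambda_L,
\end{align*}
where $\Lambda_L$ is the normalizing constant. It is $\tau_1$-close to $\hnu_L$.

There is $b'>0$ such that $\Lambda_L\ge e^{-tL(D-7b')}$ for large $L$. If $\nu'\ne\hnu$, this follows from Lemma \ref{lem:basic}(ii), (G1), and \eqref{eq:dom}. If $\nu'=\hnu$, then $\Lambda_L=1$ and $\mu'\ne\hmu$, so $D>0$.

For $a=t/(1-t)$, we have $\sum_y\beta'(y)(\beta'(y)/\nu'_L(y))^a=\Lambda_L^{-1-a}\le e^{aL(D-7b')}$. By the Markov inequality, the set
\begin{align*}
T'=\big\{y:\beta'(y)\le e^{L(D-6b')}\nu'_L(y)\big\}
\end{align*}
has $\beta'$-probability at least $1-e^{-ab'L}$. Couple $\hmu_LK$ with $\beta'$ by Lemma \ref{lem:near}(i), and let $V'(y|z)$ be the resulting conditional law.

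The far pairs form a compact set. Cover it by finitely many of the balls $\{d(\cdot,\theta')<b'\}$. Let $\cZ$ consist of the outputs as in Lemma \ref{lem:near}(ii) that satisfy $V'(T'|z)\ge1/2$ for each center $\theta'$. Let $\cG$ consist of the words with $K(\cZ|x)\ge1-\delta$, $\hmu_L(x)\le e^{-L(h-c/2)}$, and $\mu'_L(x)\le e^{-L(D-b')}\hmu_L(x)$ for each center. By the Markov inequality and Lemma \ref{lem:basic}(i), the complements of $\cZ$ and $\cG$ have exponentially small probability. This gives (i) and (ii) for small $b$.

For $(\mu,\nu)$ in the ball around $\theta'$, let $A=e^{-L(D-2b')}$ and let $V$ be $V'$ conditioned on $T'$. The first bound in (iii) follows from $\mu_L\le e^{b'L}\mu'_L$. The left side of the second bound is at most
\begin{align*}
2A\beta'(y)\mathbf{1}[y\in T']\le2e^{-4b'L}\nu'_L(y)\le2e^{-3b'L}\nu_L(y).
\end{align*}
Decreasing $b$ completes the proof.
\end{IEEEproof}

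\subsection{A Deterministic Block Code for All Components}

We now use $\ell$-slots for a much larger $\ell$. Write $[x]$ for the $\ell$-class of $x$ and $\slt(x)$ for its number of $\ell$-slots. Note that $\slt(x)\le L/\ell+1$ for $x\in\cX^L$. The set $\cW$ in the next lemma will be the set of words without a marker.

\begin{lemma} \label{lem:block}
There is $\sigma\in(0,\tau/20]$ such that, for every sufficiently large $\ell$, there is $L_0$ with the following property. Let $L\ge L_0$ and $\cW\subset\cX^L$. Suppose that, for every $\theta=(\mu,\nu)\in\Theta$,
\begin{align} \label{eq:u}
u_\theta(x):=\mu_L(\cW\,|\,[x])\ \text{ is $\sigma$-flat and at least }(1-\kappa)^{\slt(x)/2}.
\end{align}
Put $\alpha_\theta=\mu_L(\cdot\,|\,\cW)$. Then there is a map $f$ from a subset of $\cW$ to $(\cY\cup\{?\})^L$ such that:
\begin{enumerate}
\item[(i)] The domain of $f$ has $\alpha_\theta$-probability at least $1-3\delta$ for every $\theta$. Each value of $f$ specifies at least $(1-5\delta)L$ letters, at least four of them nonzero.
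\item[(ii)] For every $\theta$, any probability measures $\alpha=e^{\pm\sigma}\alpha_\theta$ and $\beta$, with $\beta$ $\sigma$-close to $\nu_L$, have an admissible coupling under which $y$ agrees with $f(x)$ whenever $f(x)$ is defined.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Apply Lemmas \ref{lem:near} and \ref{lem:far} at every $\hth$. By compactness, finitely many balls $\{d(\cdot,\hth_i)<b_i\}$, $1\le i\le m$, cover $\Theta$. Attach the index $i$ to all objects belonging to $\hth_i$. Let $\sigma=\min(\tau,b_1,\ldots,b_m)/20$, and fix an integer $R\ge2m(m+1)/(\delta\sigma)$. We take $\ell$ large and then $L$ large; all estimates are uniform in $\theta$ and $\cW$. Since $\ell\ge k$, each $K_i(z|x)$ depends only on $[x]$.

The probability measure $\alpha_\theta^\circ=u_\theta\mu_L/\mu_L(\cW)$ is $\sigma$-close to $\mu_L$ and gives every class the same mass as $\alpha_\theta$. The lower bound in \eqref{eq:u} gives
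\begin{align} \label{eq:alpha}
\alpha_\theta\le e^{\sigma L}\mu_L.
\end{align}

\emph{Step 1: Weights for the channels.}
Call two classes adjacent if they contain words differing in one letter. Let $\rho_i(x)$ be the distance in this graph from $[x]$ to the classes meeting $\cG_i^c$. Enlarging a set to a union of classes multiplies its $\hmu_{i,L}$-probability by at most $\kappa^{-L/\ell-1}$, and allowing one letter to change multiplies it by at most $L/\kappa$. Hence
\begin{align} \label{eq:rho}
\hmu_{i,L}(\rho_i<R)\le(L\kappa^{-L/\ell-2})^Re^{-4b_iL}\le e^{-3b_iL}.
\end{align}
Under $\alpha^\circ_\theta$, an interval of length $2\ell+3$ is a slot window with conditional probability at least $\kappa^{2\ell+3}$, given the other letters. Thus there is $\gamma'>0$, depending on $\ell$, such that $\slt(x)\ge2\gamma'L$ with $\alpha_\theta$-probability $1-o(1)$. Put
\begin{align*}
\zeta_0=\min\Big\{1,\Big(\frac{\slt}{\gamma'L}-1\Big)^+\Big\},\qquad
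\zeta_i=\min\Big\{1,\frac{\rho_i}R\Big\},\qquad
\chi_i=\zeta_0\zeta_i\prod_{1\le j<i}(1-\zeta_j).
\end{align*}
Each $\chi_i$ is constant on classes, vanishes outside $\cG_i$, and changes by at most $(m+1)/R$ when one letter changes. We have $\sum_i\chi_i\le1$. Equality holds with $\alpha_\theta$-probability $1-o(1)$, by \eqref{eq:alpha} and \eqref{eq:rho} for an index $i$ with $d(\theta,\hth_i)<b_i$.

\emph{Step 2: Derandomization.}
For $z\in\cZ_i$ and $\chi_i(x)>0$, let
\begin{align*}
W_i(z|x)=(1-\delta)^2\chi_i(x)\frac{K_i(z|x)}{K_i(\cZ_i|x)}\le(1-\delta)\chi_i(x)K_i(z|x),
\end{align*}
and let $W_i(z|x)=0$ otherwise. Independently for each $x\in\cW$, draw a label $F(x)$. It equals $(i,z)$ with probability $W_i(z|x)$, and it equals $\emptyset$ with the remaining probability $p_0(x)=1-(1-\delta)^2\sum_i\chi_i(x)\ge\delta$. We claim that some realization satisfies
\begin{align}
\alpha_\theta([x]\cap\{F=\emptyset\})&=(1\pm\sigma)p_0(x)\alpha_\theta([x])&&\text{for all }\theta,x,\label{eq:E1}\\
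\big|\alpha_\theta(F=(i,z))-(\alpha_\theta W_i)(z)\big|&\le\frac{\sigma\delta}{2m}(\alpha_\theta K_i)(z)&&\text{for all }i,z\text{ and }\theta\text{ near }\hth_i,\label{eq:E2}\\
\hmu_{i,L}(\{x\in\cW:F(x)=(i,z)\})&\le2(\hmu_{i,L}K_i)(z)&&\text{for all }i,z.\label{eq:E3}
\end{align}

Each condition concerns a sum of independent nonnegative variables. Their means are at most $\alpha_\theta([x])$, $(\alpha_\theta K_i)(z)$, and $(\hmu_{i,L}K_i)(z)$, respectively. We check that every random summand is at most $e^{-c'L}$ times the corresponding bound, for some $c'>0$.

In \eqref{eq:E1}, nothing is random unless $\slt(x)\ge\gamma'L$. In that case, by \eqref{eq:u}, each word carries at most a fraction $(1-\kappa)^{\gamma'L/2}$ of the mass of its class. For \eqref{eq:E3}, use Lemma \ref{lem:far}(ii). For \eqref{eq:E2}, use the same bound together with $\tau_{1,i}\le c_i/4$ and
\begin{align*}
\alpha_\theta\le e^{\tau_{1,i}L/2}\hmu_{i,L},\qquad\alpha_\theta K_i=\alpha_\theta^\circ K_i\ge e^{-\tau_{1,i}L/2}\hmu_{i,L}K_i.
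\end{align*}
By the Chernoff bound, each condition, even with $\sigma/2$ in place of $\sigma$, fails with probability at most $2\exp(-c''e^{c'L})$ for some $c''>0$.

There are only $e^{O(L)}$ classes and outputs, but there may be infinitely many $\theta$. Fix an integer $j$, let $n_1=\lceil L/j\rceil$, and cut $0^{n_1}x0^{n_1}$ into at most $j+2$ blocks of length $n_1$, the last possibly shorter. By \eqref{eq:gibbs}, the probabilities of words of length at most $2n_1$ determine $\mu_L$ up to a factor $e^{\pm O(j\omega(n_1))}=1+o(1)$. Their logarithms are $O(L)$. Rounding them to multiples of $1/L$ divides $\Theta$ into at most
\begin{align*}
\exp\big(O(|\cX|^{2n_1}\log L)\big)
\end{align*}
sets, within each of which $\alpha_\theta$ varies by a factor $1+o(1)$. Choose $j$ so large that this number is at most $\exp(e^{c'L/2})$ for large $L$. Take one representative from each set, and one from each nonempty intersection of a set with the pairs near a given $\hth_i$. A union bound gives a realization satisfying all conditions, with $\sigma/2$, for the representatives. It satisfies \eqref{eq:E1}--\eqref{eq:E3} for all $\theta$.

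Fix this $F$. When $F(x)=(i,z)$, let $f(x)$ consist of the letters announced by $z$, with $?$ elsewhere. Part (i) follows from \eqref{eq:E1} and Step 1.

\emph{Step 3: The exact coupling.}
Fix $\theta,\alpha,\beta$ as in (ii). Call an index $i$ near or far according to the position of $\theta$ relative to $\hth_i$.

If $F(x)=(i,z)$ with $i$ far, draw $y$ from the channel $V$ of Lemma \ref{lem:far}(iii). By \eqref{eq:alpha}, \eqref{eq:E3}, and $\nu_L\le e^{\sigma L}\beta$, the total mass placed on any word $y$ is at most
\begin{align*}
\sum_{i\text{ far}}2e^{(3\sigma-4b_i)L}\beta(y)=o(1)\beta(y).
\end{align*}
Subtract this mass from $\beta$, and let $\beta^*$ be the normalized remainder. It is $2\sigma$-close to $\nu_L$.

For near $i$, let $\tilde\chi_i=(1-\delta)\chi_i+\delta/(2m)$, and let
\begin{align*}
\tilde\chi_0=1-\sum_{i\text{ near}}\tilde\chi_i-(1-\delta)^2\sum_{i\text{ far}}\chi_i\ge\delta/2.
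\end{align*}
These functions are $\sigma$-flat by the choice of $R$. Words with $F(x)=\emptyset$ are not constrained by $f$, and we relabel them at random. For near $i$, assign $(i,z)$ with probability
\begin{align*}
\big(\tilde\chi_i(x)K_i(z|x)-W_i(z|x)\big)/p_0(x),
\end{align*}
and assign $(0,[x])$ with the remaining probability $\tilde\chi_0(x)/p_0(x)$. These probabilities depend only on $[x]$.

By \eqref{eq:E1} and \eqref{eq:E2}, a near label $(i,z)$ now has mass $e^{\pm4\sigma}((\tilde\chi_i\alpha^\circ_\theta)K_i)(z)$ under $\alpha$. The measures $\tilde\chi_i\alpha_\theta^\circ$ and $\beta^*$ are $(2\sigma+\tau_{1,i}/4)$-close to $\hmu_{i,L}$ and $\hnu_{i,L}$. Hence Lemma \ref{lem:near}(i) couples the law of $z$ given the index $i$ with $\beta^*$ so that $y$ fits $z$.

The label $(0,[x])$ has mass $e^{\pm3\sigma}\tilde\chi_0(x)\alpha^\circ_\theta([x])$. These are the class masses of a measure that is $8\sigma$-close to $\mu_L$. Feasibility and (R2) couple their normalization with $\beta^*$.

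Combine these couplings, and draw $x$ and $y$ independently given the label. The marginals are exactly $\alpha$ and $\beta$. By \eqref{eq:fit} and (R2), the pair is admissible, and $y$ agrees with $f(x)$ whenever it is defined.
\end{IEEEproof}

\subsection{Markers and the Proof of Proposition \ref{prop:step}}

For an integer $r$, define the \emph{marker}
\begin{align*}
\mathsf{u}=0^\ell1^q0^\ell(1110^\ell)^r.
\end{align*}
Let $J$ be its length. Its \emph{core} is the word left after deleting the first and last $\ell$ zeros. The marker has only one run of $q$ ones, so the core of one occurrence is disjoint from every other occurrence. Let $\cW_L$ be the set of words in $\cX^L$ whose extension by zeros contains no marker. Forbidding markers is not a flat perturbation, but it becomes one after averaging over classes.

\begin{lemma} \label{lem:marker}
There is an absolute constant $C_0$ such that the following holds for all sufficiently large $r$ and all $L$. If $g$ is $t$-flat with $t\le1$, then
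\begin{align} \label{eq:avg}
x\mapsto\sum_{x'\in[x]\cap\cW_L}g(x')\mu_L(x'\,|\,[x])
\end{align}
is $C_0(t+\omega(\ell)+(1-\kappa)^r)$-flat. Moreover, $\mu_L(\cW_L|[x])\ge(1-\kappa)^{\slt(x)/2}$.
\end{lemma}
\begin{IEEEproof}
Call an interval a \emph{frame} of a class if some word of the class has a marker there. A frame is a marker exactly when its $r$ slots all hold the letter $1$. Distinct frames have disjoint slots. Given all other letters, a frame is a marker with probability at most $(1-\kappa)^r$, under both $\mu_L$ and the normalization of $g\mu_L$. Thus $\mu_L(\cW_L|[x])\ge(1-(1-\kappa)^r)^{\slt(x)/r}$, which gives the second claim.

Let $x$ and $\tilde x$ differ at position $i$. In each of their classes, at most two frames contain $i$. Ignoring these frames changes \eqref{eq:avg} by a factor of at most $(1-2(1-\kappa)^r)^{-1}$.

Let $\Delta$ be the set of slots whose windows avoid $i$. It is common to both classes, as are the remaining frames, and the slots of those frames lie in $\Delta$. Each class has at most two further slots. Outside $\Delta$, a word of $[x]$ and a word of $[\tilde x]$ therefore differ in at most five positions, all at distance greater than $\ell$ from $\Delta$. By (G3), changing these positions changes the conditional law on $\Delta$ by a factor $e^{\pm10\omega(\ell)}$. It changes $g$ by a factor $e^{\pm5t}$. Averaging proves the first claim.
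\end{IEEEproof}

Take $\sigma$ from Lemma \ref{lem:block}. Choose $\ell$ large enough for that lemma, with $\omega(\ell)$ a sufficiently small multiple of $\sigma$, and obtain $L_0$. We next choose $r$ large, then $L_1$ large, and finally $\tau'>0$ small. By Lemma \ref{lem:marker} with $g=1$, every $\cW_L$ satisfies \eqref{eq:u}. Let $f_L$ be the resulting maps. Add to $\cR$ the forward rules
\begin{align} \label{eq:rules}
\big(\mathsf{u}\,x\,\mathsf{u},\ ?^Jf_L(x)\,?^J\big),\qquad L_0\le L\le L_1,\quad x\text{ in the domain of }f_L.
\end{align}

A \emph{gap} is a maximal interval not covered by markers. Since cores do not meet other markers, prescribing the set of marker occurrences amounts to fixing the covered letters and requiring each gap of length $L$ to carry a word of $\cW_L$. For the same reason, whenever a rule \eqref{eq:rules} is triggered, the word $x$ occupies exactly one gap.

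\emph{Feasibility.}
Let $\alpha,\beta$ be probability measures that are $\tau'$-close to $\mu_n,\nu_n$. Search for markers in the zero extension of $X\sim\alpha$ from left to right. Consider a candidate interval whose initial word $0^\ell1^q$ is in place. No earlier marker can extend beyond this run of ones, so the earlier answers do not depend on the remaining letters of the core. The conditional probability of a yes is therefore at most $\varepsilon_J=(1-\kappa)^{J-2\ell-q}$.

Let $I^\circ$ consist of the first $\ell$, the last $\ell$, and every $q$th position of $I$. It has at most $p=2\ell+J/q$ elements. Since $\kappa^{1/q}>1-\kappa$, we have $2J\varepsilon_J\kappa^{-p}\le\sigma/2$ for large $r$. Couple the record with $Y\sim\beta$ by Lemma \ref{lem:search}.

Given the record, couple $X$ and $Y$ successively over the gaps in $[1,n]$. By (G2), the $Y$-word on a gap of length $L$ has a conditional law that is $\sigma$-close to $\nu_L$. Given the other gaps, the $X$-word has a law proportional to $g\mu_L$ on $\cW_L$, where $g$ is a $\tau'$-flat function times a factor $e^{\pm\omega(\ell)}$. There are two cases, and in both the estimate survives averaging over later gaps.
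\begin{itemize}
\item If $L_0\le L\le L_1$, this law is $e^{\pm\sigma}\alpha_\theta$, provided that $2(\omega(\ell)+L_1\tau')\le\sigma$. We use Lemma \ref{lem:block}(ii).
\item Otherwise, by Lemma \ref{lem:marker}, it has the same class masses as a measure that is $\tau$-close to $\mu_L$. We use feasibility of $\cR$ and (R2).
\end{itemize}
Finally, draw the letters of $Y$ on the cores from their conditional law.

On a core, $X$ has only one run of $q$ ones and $Y$ has none. The pair of words there triggers no rule and is admissible. The pairs on gaps and cores are separated by at least $\ell$ common zeros, so (R1) shows that $(X,Y)$ obeys $\cR$. It obeys \eqref{eq:rules} by construction. Hence the enlarged set is feasible with margin $\tau'$.

\emph{Probability of specifying a letter.}
Under $\mu$, the origin lies in a marker or in a gap shorter than $L_0$ with probability at most $(J+L_0)(1-\kappa)^J$, which is at most $\delta$ for large $r$. An interval of length $J$ holds a marker with conditional probability at least $\kappa^J$, given the other letters. So for large $L_1$, the origin lies in a gap longer than $L_1$ with probability at most $\delta$, uniformly over $\Theta$.

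Given its location, a gap of length $L\in[L_0,L_1]$ carries a word of law $e^{\pm2\omega(\ell)}\alpha_\theta$, by (G2). This word lies outside the domain of $f_L$ with probability at most $4\delta$. By stationarity, the origin is uniformly placed in its gap given the word on the gap, and $f_L$ leaves at most a fraction $5\delta$ of the positions unspecified. The total probability that $y_0$ is unspecified is at most $11\delta$. \hfill\IEEEQED

\section{The Role of Uniformity} \label{sec:ex}

The common sequence $\omega$ cannot be dispensed with, even for countable families with a common positivity bound.

\begin{proposition}
There are two countable mixtures of finite order Markov chains on four letters, with all transition probabilities at least $1/9$, that have the same cross information spectrum and are not finitarily isomorphic. Nevertheless, the mixtures of any finitely many corresponding components, with the same weights, are finitarily isomorphic.
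\end{proposition}
\begin{IEEEproof}
Let the alphabet be the group $(\ZZ/2\ZZ)^2$. Let $(A_i,B_i)$ be i.i.d. with law
\begin{align*}
Q(0,0)=\tfrac19,\qquad Q(0,1)=\tfrac49,\qquad Q(1,0)=Q(1,1)=\tfrac29.
\end{align*}
For a prime $k$, let $\mu^{[k]}$ be the stationary law of $X_i=X_{i-k}+(A_i,B_i)$. Let $\nu^{[k]}$ be the stationary law of $Y_i=(A_i,C_i)$, where $C_i=C_{i-k}+B_i$. Let $\mu^{[\infty]}=\nu^{[\infty]}$ be the uniform i.i.d. measure. Mix both families with the same strictly positive weights.

We compare the cross entropies with first index $k$ and second index $l$. In both families, the value is $\log4$ if $l=\infty$, and it is $H(Q)<\log4$ if $k=l<\infty$. In the remaining cases, the letters at times $i$ and $i-l$ are independent. Hence the second coordinate of the noise recovered at lag $l$ is uniform and independent of its first coordinate. Since $Q(a,0)Q(a,1)=4/81$ for both values of $a$, the cross entropy is $\log(9/2)$ in both families. Thus the spectra agree, and Theorem \ref{thm:class} applies to every finite subfamily.

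A finitary isomorphism between the full mixtures preserves the entropies of components. It must therefore send $\mu^{[\infty]}$ to $\nu^{[\infty]}$, and every other $\mu^{[k]}$ to some $\nu^{[l]}$ with $l<\infty$. The open set $O=O_{(1,0)}\cup O_{(1,1)}$ then satisfies $\mu^{[\infty]}(O)=1/2$ and $\mu^{[k]}(O)=4/9$ for every prime $k$. But any $k$ consecutive letters are independent and uniform under $\mu^{[k]}$, so $\mu^{[k]}\to\mu^{[\infty]}$. This gives $\liminf_k\mu^{[k]}(O)\ge1/2$, a contradiction.
\end{IEEEproof}

\section{Discussion} \label{sec:dis}

We have shown that the cross information spectrum is a complete invariant of finitary isomorphism among uniform Gibbs mixtures. Neither countability nor distinctness of entropies is assumed, and the code never identifies the ergodic component. The two parts of the invariant have separate roles in the construction. Entropy allows a randomized channel to be replaced by a deterministic map, and divergence allows that map to be used under the wrong component.

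Several questions remain. Our sufficiency proof needs uniform positivity, so it does not cover components with forbidden words, or the P\'olya urn, whose mixing measure reaches the boundary of the simplex. Section \ref{sec:ex} shows that a classification of all Gibbs mixtures must take into account the weak topology on the components, and we do not know whether further invariants are needed. Finally, the construction gives no useful bound on the coding length, and it would be interesting to determine how its optimal tail depends on the size of the family.

\begin{thebibliography}{99}
\bibitem{Bow} R. Bowen, ``Some systems with unique equilibrium states,'' \emph{Math. Systems Theory}, vol. 8, pp. 193--202, 1974.
\bibitem{BKS} R. Burton, M. Keane, and J. Serafin, ``Residuality of dynamical morphisms,'' \emph{Colloq. Math.}, vol. 84/85, pp. 307--317, 2000.
\bibitem{Gab} U. Gabor, ``Moments of finitary factor maps between Bernoulli processes,'' arXiv:2509.06018, 2025.
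\bibitem{HV} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inform. Theory}, vol. 39, pp. 752--772, 1993.
\bibitem{HHPR} N. Harvey, A. E. Holroyd, Y. Peres, and D. Romik, ``Universal finitary codes with exponential tails,'' \emph{Proc. London Math. Soc.}, vol. 94, pp. 475--496, 2007.
\bibitem{KO} M. Keane and G. L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol. 4, pp. 213--219, 1994.
\bibitem{KS1} M. Keane and M. Smorodinsky, ``Bernoulli schemes of the same entropy are finitarily isomorphic,'' \emph{Ann. of Math.}, vol. 109, pp. 397--406, 1979.
\bibitem{KS2} M. Keane and M. Smorodinsky, ``Finitary isomorphisms of irreducible Markov shifts,'' \emph{Israel J. Math.}, vol. 34, pp. 281--286, 1979.
\bibitem{KR} J. C. Kieffer and M. Rahe, ``Selecting universal partitions in ergodic theory,'' \emph{Ann. Probab.}, vol. 9, pp. 705--709, 1981.
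\bibitem{MaS} K. Marton and P. C. Shields, ``The positive-divergence and blowing-up properties,'' \emph{Israel J. Math.}, vol. 86, pp. 331--348, 1994.
\bibitem{MS} T. Meyerovitch and Y. Spinka, ``Entropy-efficient finitary codings,'' arXiv:2201.06542, 2022.
\bibitem{Orn} D. Ornstein, ``Bernoulli shifts with the same entropy are isomorphic,'' \emph{Adv. Math.}, vol. 4, pp. 337--352, 1970.
\bibitem{Sew} B. Seward, ``Bernoulli shifts with bases of equal entropy are isomorphic,'' arXiv:1805.08279, 2018.
\bibitem{Suj} \v{S}. \v{S}ujan, ``A local structure of stationary perfectly noiseless codes between stationary non-ergodic sources, I and II,'' \emph{Kybernetika}, vol. 18, 1982.
\bibitem{Ver} A. M. Vershik, ``Classification of measurable functions of several variables and invariantly distributed random matrices,'' \emph{Funct. Anal. Appl.}, vol. 36, pp. 93--105, 2002.
\bibitem{Wal} P. Walters, ``Invariant measures and equilibrium states for some mappings which expand distances,'' \emph{Trans. Amer. Math. Soc.}, vol. 236, pp. 121--153, 1978.
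\bibitem{WH} S. Watanabe and T. S. Han, ``Isomorphism problem revisited: Information spectrum approach,'' arXiv:2001.04113, 2020.
\end{thebibliography}

\end{document}
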